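# Reducing Closed-Loop to Open-Loop Planning in Noisy POMDPs with a Static Hidden State

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners for partially observable Markov decision processes (POMDPs) can skip observation branching where the value of information (VOI) is low, but this alone does not bound how often they must branch. We prove such a bound for information gathering about a static hidden state with $n$ possible values. Probes are repeatable, their costs do not depend on the state, and their outcomes are independent given the state. The noise is otherwise arbitrary. We treat two tasks: reaching a goal, and classifying the state with error at most $\delta\le 1/4$ in every state. For each, a policy that executes open-loop plans and replans $O(\log n)$ times in expectation has expected cost within $O(\log n)$ of the closed-loop optimum when costs are additive. With metric travel among $m$ probes, the ratio is $O(\log n\,\log^{2+\xi}m)$ for any fixed $\xi>0$. Each plan takes polynomial time to compute, and the ratios do not depend on the noise, the prior or $\delta$. The additive-cost classification ratio is optimal unless P = NP. We also give a fixed-budget guarantee for all bounded terminal rewards. The main tool, valid in every finite-horizon POMDP, bounds the VOI by the information available to open-loop plans.

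## 1 Introduction

An agent that searches, inspects or diagnoses must decide which measurements justify their cost. POMDPs describe this decision exactly, but solving them is PSPACE-hard (Papadimitriou and Tsitsiklis 1987). Sampling-based tree search handles large state spaces (Silver and Veness 2010). It still faces the *curse of history*, since each observation multiplies the number of futures to consider.

Laouar, Ho, and Sunberg (2026) let the planner choose between open-loop and closed-loop steps according to the VOI. They bound the resulting loss and report deeper search and better policies. Their analysis does not bound the number of closed-loop steps, and their definition of low VOI involves a closed-loop backup. They ask which structures make a POMDP amenable to this reasoning.

In this work, we identify one such structure: a hidden state that stays fixed while the agent probes it. We first show that if no open-loop plan is informative, then no closed-loop policy gains much from its observations. Thus, at any belief, either some open-loop plan is nearly as good as the best policy, or some open-loop plan reduces the expected entropy by a constant. A static state has entropy at most $\ln n$, so the second case cannot recur often.

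This argument yields approximation algorithms for reaching a goal (Theorem 3) and for classification at a given confidence (Theorem 4). Neither algorithm enumerates observation sequences. It also shows that any policy with budget $B$ can be matched to within $\varepsilon$, for all terminal rewards in $[0,1]$ at once, using $O(\varepsilon^{-2}\log n)$ open-loop plans computed for that budget (Theorem 2). We know of no earlier polylogarithmic ratio for these problems that holds for arbitrary noise.

## 2 Related Work

Flaspohler, Roy, and Fisher (2020) use the VOI to build macro-actions, and Kong and Indelman (2026) bound the loss from open-loop simplifications of a belief tree. Wei (2024) relates the VOI to the information gained along a closed-loop policy. In contrast, our bound involves only open-loop plans, so it can be used without searching over policies.

Without noise, adaptive information gathering is well understood. Gupta, Nagarajan, and Ravi (2017) give an $O(\log n)$ approximation for optimal decision trees and a polylogarithmic one with travel. Later work covers informative path planning (Lim, Hsu, and Lee 2016), submodular objectives (Navidi, Kambadur, and Nagarajan 2020) and limited adaptivity (Tan, Ghuge, and Nagarajan 2024). These analyses rely on observations that eliminate states, which noisy observations may never do.

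With noise, the procedure of Chernoff (1959) is optimal as $\delta\to0$ on a fixed instance. Golovin, Krause, and Ray (2010) absorb the noise into the hypothesis, which can make their ratio linear in the number of tests. Other guarantees depend on a noise or separation parameter (Chen et al. 2015; Chen, Hassani, and Krause 2017; Gan, Jia, and Li 2021), or concern a particular noise model (Jia et al. 2019). Our guarantees have neither restriction.

Several ingredients of our proofs are known:

- Planning against majority outcomes appears in exact learning (Hegedüs 1995). Our noisy version uses a metric median (see Hsu and Sabato 2016).
- Running a policy on simulated outcomes is standard in the study of adaptivity gaps (Gupta, Nagarajan, and Singla 2017).
- Hellinger comparison with a reference model is central to Foster et al. (2021). Lemma 2 is an elementary variant of a bound of Kabanov, Liptser, and Shiryaev (1986).
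- Our objective $G_b$ is a soft form of the pair-cutting objective of Golovin, Krause, and Ray (2010).
- Doubling budgets are standard in latency problems (Im, Nagarajan, and van der Zwaan 2016).

## 3 Partially Observable Markov Decision Processes

Consider a POMDP with finite state, action and observation sets, horizon $D$, discount $\gamma\le1$ and rewards in $[-R_{\max},R_{\max}]$. Let $V_D^{CL}(b)$ be the optimal value at belief $b$, and let $V_D^{OL}(b)$ be the best value of a fixed action sequence. The value of information is
$$VOI_D(b)=V_D^{CL}(b)-V_D^{OL}(b).$$

A **static problem** has a hidden state $s\in\mathcal S$, where $n=|\mathcal S|\ge2$, drawn once from a prior $b_0$ with full support. There are $m$ *probes*. Each use of probe $e$ returns a fresh outcome from a finite set $\mathcal O$ with law $Z_e(\cdot\mid s)$, independently given $s$.

A *plan* is a finite multiset $F$ of probes, and sums and products over $F$ count multiplicity. Its cost $c(F)$ does not depend on $s$. We assume that $c$ is monotone and subadditive, with $c(\emptyset)=0$ and $c(F)\ge|F|$. There are two main cases.

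- **Additive costs:** $c(F)=\sum_{e\in F}c_e$, with $c_e\ge1$.
- **Routing costs:** probes also have locations in a metric space, and $c(F)$ additionally includes the shortest closed tour through a base and the locations of $F$.

A *policy* chooses probes one at a time and may randomize. Its *transcript* $\omega$ records its random choices, probes and outcomes. A benchmark policy is charged only $c(F)$ for the multiset $F$ of all probes it uses. If a robot need not return to base, it still pays at least $c(F)/2$, which affects only constants. To *cut off* a policy at $x$ is to stop it just before its cost would exceed $x$.

Our policies work in *rounds*. Each round executes one plan, pays its full cost, and then updates the belief. There is thus one closed-loop step per round. Unlike the open-loop steps of Laouar, Ho, and Sunberg, a plan stores its outcomes for the next update. This is necessary, since a weak sensor may need arbitrarily many readings.

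Entropy $H$ and mutual information $I$ are measured in nats. We write $\mathbb P_s$ and $\mathbb E_s$ for probability and expectation when the state is $s$.

## 4 Value of Information and Open-Loop Plans

### 4.1 Open-Loop Separation

Let $h(P,Q)^2=1-\sum_o\sqrt{P(o)Q(o)}$ define the Hellinger metric, and write $h_e(s,s')=h(Z_e(\cdot\mid s),Z_e(\cdot\mid s'))$. The *separation* of a plan at belief $b$ is
$$G_b(F)=\sum_{s,s'}b(s)b(s')\Big(1-\prod_{e\in F}\big(1-h_e(s,s')^2\big)\Big).$$
It has $n^2$ terms, however many outcome sequences $F$ can produce. Let $I_b(F)=H(b)-\mathbb E H(b')$ be the information gained by $F$, where $b'$ is the resulting posterior.

**Lemma 1.** $G_b(F)\le I_b(F)$.

*Proof.* Let $P_s$ be the law of the outcomes of $F$, and let $\bar P=\sum_s b(s)P_s$. Since $\mathrm{KL}(P\|Q)\ge\|\sqrt P-\sqrt Q\|_2^2$,
$$I_b(F)\ge\sum_s b(s)\big\|\sqrt{P_s}-\sqrt{\bar P}\big\|_2^2\ge1-\Big\|\sum_s b(s)\sqrt{P_s}\Big\|_2^2=G_b(F).$$
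The second inequality holds because the mean minimizes average squared distance. The equality uses conditional independence. ∎

The next lemma controls likelihood ratios along an adaptive policy.

**Lemma 2.** Let $Y_1,\dots,Y_N\ge0$ be adapted to $(\mathcal F_t)$, with $\mathbb E[Y_t^2\mid\mathcal F_{t-1}]\le1$. Put $a_t=1-\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge 0$ and $A=\sum_t a_t$. Then
$$\mathbb E\Big(1-\prod_tY_t\Big)_+\le4\sqrt{\mathbb E\min(1,A)}.$$

*Proof.* Let $\mu=\mathbb E\min(1,A)$. We may assume $\sqrt\mu\le1/4$. Let $i_t$ be the predictable indicator of $a_1+\dots+a_t\le1$, and put $d_t=i_t(Y_t-1)$. Then
$$\mathbb E[d_t\mid\mathcal F_{t-1}]=-i_ta_t,\qquad \mathbb E[d_t^2\mid\mathcal F_{t-1}]\le2i_ta_t,\qquad \sum_t i_ta_t\le\min(1,A).$$
Hence $\mathbb E\sum d_t^2\le2\mu$. Orthogonality of martingale differences gives $\mathbb E|\sum d_t|\le\mu+\sqrt{2\mu}$. We also have, pointwise,
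$$\Big(1-\prod_t(1+d_t)\Big)_+\le\Big|\sum_t d_t\Big|+4\sum_t d_t^2.$$
If some $d_t<-1/2$, the right side exceeds 1. Otherwise the inequality follows from $\ln(1+d)\ge d-d^2$ and $e^x\ge1+x$.

Finally, $\prod(1+d_t)=\prod Y_t$ unless $A>1$, which has probability at most $\mu$. The expectation is therefore at most $\sqrt{2\mu}+10\mu\le4\sqrt\mu$. ∎

We now choose a reference outcome law for each probe. A single choice works for all plans, however long.

**Lemma 3.** For every belief $b$ there are distributions $Q_e$ such that every plan $F$ satisfies
$$\sum_s b(s)\min\Big(1,\sum_{e\in F}h\big(Z_e(\cdot\mid s),Q_e\big)^2\Big)\le10\,G_b(F).$$

*Proof.* Let $r_e(s)$ be the least $r$ with $b\{s':h_e(s,s')\le r\}>1/2$. Choose $s_e$ minimizing $r_e$, and set $Q_e=Z_e(\cdot\mid s_e)$. Two balls of mass above $1/2$ intersect, so
$$h_e(s,s_e)\le r_e(s)+r_e(s_e)\le2r_e(s).$$

Fix $s$ and let $x=\sum_{e\in F}r_e(s)^2$. The inner sum in the statement is at most $4x$, so we may assume $x>0$. For $s'\sim b$, put
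$$Y=\sum_{e\in F}r_e(s)^2\,\mathbf 1\{h_e(s,s')\ge r_e(s)\}.$$
Then $0\le Y\le x$. Each indicator has mean at least $1/2$, so $\mathbb EY\ge x/2$. By concavity,
$$1-\prod_{e\in F}\big(1-h_e(s,s')^2\big)\ge1-e^{-Y}\ge\frac Yx(1-e^{-x}).$$
The mean of the right side is at least $(1-e^{-x})/2\ge\min(1,4x)/10$. Averaging over $s$ completes the proof. ∎

### 4.2 Bounded Value of Feedback

For a policy $\pi$, let $Q^\pi$ be the law of its transcript when each use of a probe $e$ is answered by an independent draw from $Q_e$. Such a transcript can be generated before any real probe is made.

**Theorem 1 (Bounded Value of Feedback).** In a static problem, let $\pi$ use a bounded number of probes. Suppose that $G_b(F)\le\eta$ for every multiset $F$ that $\pi$ can use on any sequence of outcomes. Then every function $u(s,\omega)\in[0,1]$ satisfies
$$\mathbb E_{s\sim b}\,\mathbb E_s\,u(s,\omega)\le\mathbb E_{\omega\sim Q^\pi}\,\mathbb E_{s\sim b}\,u(s,\omega)+26\sqrt\eta.$$

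*Proof.* Fix $s$. Under $Q^\pi$, let $Y_t=\sqrt{Z_{e_t}(o_t\mid s)/Q_{e_t}(o_t)}$, with $Y_t=1$ after $\pi$ halts. Lemma 2 applies, with
$$A=A_s(F):=\sum_{e\in F}h\big(Z_e(\cdot\mid s),Q_e\big)^2.$$
The total variation distance between $Q^\pi$ and the transcript law under $s$ is
$$\mathbb E_{Q^\pi}\Big(1-\prod_tY_t^2\Big)_+\le2\,\mathbb E_{Q^\pi}\Big(1-\prod_tY_t\Big)_+\le8\sqrt{\mathbb E_{Q^\pi}\min(1,A_s(F))}.$$
The law of $F$ under $Q^\pi$ does not depend on $s$. Jensen's inequality and Lemma 3 therefore bound the average distance over $s\sim b$ by $8\sqrt{10\eta}\le26\sqrt\eta$. ∎

The theorem gives a test for low VOI under arbitrary dynamics.

**Corollary 1.** In every finite POMDP with horizon $D$,
$$VOI_D(b)\le52\,DR_{\max}\sqrt{\max_{a_{1:D}}I(s_{1:D};o_{1:D})},$$
where the information is computed from $b$ under the fixed actions $a_{1:D}$.

*Proof.* As in Ng and Jordan (2000), draw in advance the initial state and an independent successor for each time, state and action. Treat this finite *scenario* as a static state. Treat each action prefix as a probe that returns the observation at its end.

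The return depends only on the scenario and the actions, and has range at most $2DR_{\max}$. Under $Q^\pi$ the actions are independent of the scenario, so their expected return is at most $V_D^{OL}(b)$. For fixed actions, the observations depend on the scenario only through $s_{1:D}$. The claim follows from Lemma 1 and Theorem 1. ∎

## 5 POMDP Planning using Open-Loop Information

### 5.1 Open-Loop Planners

Every objective that we optimize is a *coverage function*,
$$f(F)=\sum_i w_i\Big(1-\prod_{e\in F}x_{i,e}\Big),\qquad w_i\ge0,\quad x_{i,e}\in[0,1],$$
with $O(n^2)$ terms. An **$(\alpha,\sigma)$-planner**, where $\alpha,\sigma\ge1$, takes $f$ and a budget $B$. It returns a plan $F=\mathrm{Plan}(f,B)$ with
$$c(F)\le\sigma B,\qquad f(F)\ge\frac1\alpha\max_{c(F')\le B}f(F').$$
Running times count arithmetic operations, including real powers and logarithms.

**Proposition 1.** There are planners that run in time polynomial in $n$, $m$ and $\log B$ and have $\alpha=O(1)$. For additive costs, $\sigma=4$. For routing costs, $\sigma=O(\log^{2+\xi}(2m))$ for any fixed $\xi>0$.

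*Proof.* For each probe $e$, form a bundle of $2^j$ copies for every $j\ge0$ with $B/m\le2^jc_e\le2B$. There are $O(m\log 2m)$ bundles, and $f$ is monotone and submodular on sets of bundles.

Suppose that a plan of cost at most $B$ uses $e$ exactly $k_e\ge1$ times. The smallest bundle with at least $k_e$ copies costs at most $2\max(k_ec_e,B/m)$. Hence the plan is contained in a union of bundles of total cost at most $4B$.

For additive costs, apply the $(1-1/e)$ approximation for monotone submodular maximization under a knapsack constraint (Sviridenko 2004).

For routing costs, attach each bundle to its location by an edge of length half its cost. We use the following result of Calinescu and Zelikovsky (2005), in the form given by Im, Nagarajan, and van der Zwaan (2016). Given a rooted $N$-point metric, a monotone submodular function and a bound $L$, one can find in polynomial time a rooted path of length $O(L\log^{2+\xi}N)$ whose value is a constant fraction of that of the best rooted path of length $L$. Apply this with $L=4B$ and return to the base. ∎

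### 5.2 Planning with a Fixed Budget

Suppose that the agent ends by choosing a decision $d$ from a finite set and receives $R(s,d)\in[0,1]$. Let $V_B$ be the best expected reward of a policy whose cost never exceeds $B$.

**Theorem 2.** In a static problem, execute $F_t=\mathrm{Plan}(G_{b_t},B)$ for rounds $t=0,\dots,K-1$, where $b_t$ is the current belief. This costs at most $\sigma KB$. For every reward $R$ with values in $[0,1]$, the best decision at $b_K$ has expected reward at least
$$V_B-26\sqrt{\alpha H(b_0)/K}.$$

*Proof.* Fix a policy with budget $B$, and let $v(s)$ be its expected reward in state $s$. Let $U(b)=\max_d\sum_s b(s)R(s,d)$. Theorem 1 at belief $b_t$ gives
$$b_t\cdot v\le U(b_t)+26\sqrt{\alpha G_{b_t}(F_t)}.$$
Beliefs form a martingale and $U$ is convex. Hence $\mathbb E[b_t\cdot v]=b_0\cdot v$ and $\mathbb EU(b_t)\le\mathbb EU(b_K)$. By Lemma 1, $\sum_{t<K}\mathbb EG_{b_t}(F_t)\le H(b_0)$. Take the smallest term of this sum and apply Jensen's inequality. ∎

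**Corollary 2.** In a static problem with $c(F)=|F|$, choose the single probe of largest information gain $N$ times in succession. For every reward in $[0,1]$, the best final decision has expected reward at least $V_B-26\sqrt{BH(b_0)/N}$.

*Proof.* If $|F|\le B$, then $G_b(F)\le\sum_{e\in F}G_b(\{e\})\le B\max_eI_b(\{e\})$. Repeat the preceding proof with this bound. ∎

Laouar, Ho, and Sunberg find that an entropy heuristic can pursue observations irrelevant to the reward. For information gain in static problems, Corollary 2 bounds this waste by a factor of $O(\varepsilon^{-2}\log n)$ in budget, at accuracy $\varepsilon$.

### 5.3 Planning with Adaptive Budgets

To minimize expected cost, the agent must choose the budget of each round. A task supplies a *progress function* $u_t(s,F)\in[0,1]$, which is a coverage function of $F$ for each $s$. Algorithm 1 doubles the budget until some plan offers enough separation or progress. We take $\kappa_0=10^{-16}$ and make no attempt to optimize constants.

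> **Algorithm 1.** For $t=0,1,\dots$, until the task is finished:
>
> 1. Form $f_t(F)=G_{b_t}(F)+\sum_s b_t(s)\,u_t(s,F)$.
> 2. Let $B_t$ be the first $B\in\{1,2,4,\dots\}$ with $f_t(\mathrm{Plan}(f_t,B))\ge\kappa_0/\alpha$.
> 3. Execute $F_t=\mathrm{Plan}(f_t,B_t)$ and compute the posterior $b_{t+1}$.

In the **goal task**, each use of probe $e$ returns a distinguished outcome with probability $g_e(s)$, and this outcome ends the episode. An example is locating and tagging a stationary target with noisy sensors. We take
$$u_t(s,F)=1-\prod_{e\in F}(1-g_e(s)).$$

In the **classification task**, states have labels $y(s)$, not all equal. A policy is *$\delta$-correct* if, in every state $s$, it halts almost surely and reports $y(s)$ with probability at least $1-\delta$. Let $\Lambda_t(s)$ be the likelihood of the outcomes seen before round $t$. The algorithm stops and reports $y(s)$ once some $s$ with $\Lambda_t(s)>0$ satisfies
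$$\Lambda_t(s')\le\frac{\delta}{n}\,\Lambda_t(s)\quad\text{whenever }y(s')\ne y(s).\tag{1}$$
Its progress function is given by (2) in Appendix B.

### 5.4 Approximation Analysis

**Theorem 3.** In a static problem, suppose that some policy reaches the goal almost surely at finite expected cost, and let $\mathrm{OPT}$ be the infimum of such costs. With an $(\alpha,\sigma)$-planner, Algorithm 1 reaches the goal at expected cost $O(\alpha\sigma\log n)\cdot\mathrm{OPT}$, in $O(\alpha\log n)$ expected rounds.

*Proof Sketch.* The full proof is in Appendix A. Suppose that a budget lets the benchmark policy succeed on half of the posterior mass. By Theorem 1, some plan within that budget has constant separation or a constant chance of success. Entropy bounds the number of rounds, and a tail comparison bounds their cost.

**Theorem 4.** In a static problem, let $0\le\delta\le1/4$. Suppose that the infimum $\mathrm{OPT}_\delta$ of the expected costs of $\delta$-correct policies is finite. With an $(\alpha,\sigma)$-planner, Algorithm 1 is $\delta$-correct and has expected cost $O(\alpha\sigma\log n)\cdot\mathrm{OPT}_\delta$, in $O(\alpha\log n)$ expected rounds.

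*Proof Sketch.* The full proof is in Appendix B. We raise likelihood ratios to a power of order $1/\ln(1/\delta)$. On this scale, any $\delta$-correct policy makes constant progress, while (1) requires total progress of only $O(\log n)$. Theorem 1 transfers the benchmark's progress to an open-loop plan.

The constants in both theorems are absolute. Proposition 1 gives the ratios stated in the abstract.

## 6 Tightness of the Guarantees

**Approximation ratio.** With deterministic outcomes, unit costs, distinct labels and $\delta=0$, classification is the weighted optimal decision tree problem. It is NP-hard to approximate this problem within $c\log n$ for some constant $c>0$ (Chakaravarthy et al. 2011). Thus the additive-cost ratio in Theorem 4 is optimal up to a constant unless P = NP.

**Number of rounds.** Let $s$ be uniform on $\{1,\dots,n\}$, with unit-cost probes $\mathbf 1\{s\le j\}$. Binary search identifies $s$ at cost $\lceil\log_2n\rceil$. A plan of $k$ probes has at most $k+1$ outcomes. If a policy identifies $s$ in $r$ expected rounds at expected cost $C$, then by concavity
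$$\ln n\le\mathbb E\sum_t\ln(1+|F_t|)\le r\ln(1+C/r).$$
Any polylogarithmic ratio therefore requires $r=\Omega(\log n/\log\log n)$.

**Budget.** Theorem 2 has the optimal order among policies whose probes do not depend on the reward.

**Proposition 2.** Let $0<\varepsilon\le1/8$, and let $n\ge\varepsilon^{-4}$ be a power of two. There is a static problem with $c(F)=|F|$ and the following property. If a policy makes $N$ probes without knowing the reward, and its best final decision attains $V_1-\varepsilon$ for every reward in $[0,1]$, then $N=\Omega(\varepsilon^{-2}\log n)$.

*Proof.* Let $s$ be uniform on $\mathbb F_2^k$, where $n=2^k$. For each $e\ne0$ and $o=\pm1$, let $Z_e(o\mid s)=\frac12(1+4\varepsilon\,o\,(-1)^{e\cdot s})$.

For the reward of guessing $e\cdot s$, one probe attains $1/2+2\varepsilon$. A belief $b$ attains $1/2+|\hat b(e)|/2$, where $\hat b(e)=\sum_sb(s)(-1)^{e\cdot s}$. The final belief must therefore satisfy $\mathbb E|\hat b(e)|\ge2\varepsilon$ for every $e\ne0$. Parseval's identity gives $\mathbb E[n\|b\|_2^2]\ge4\varepsilon^2(n-1)$.

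Every predictive probability $p(o)$ is at least $1/4$, so $\sum_oZ_e(o\mid s)^2/p(o)\le1+128\varepsilon^2$. By Bayes' rule, each probe multiplies $\mathbb E\|b\|_2^2$ by at most this factor. Since $n\|b_0\|_2^2=1$, we obtain $128\varepsilon^2N\ge\ln(4\varepsilon^2(n-1))$. ∎

## 7 Conclusion

This paper shows that open-loop information bounds the VOI in every finite-horizon POMDP. For a static hidden state, the bound reduces goal reaching and classification to logarithmically many open-loop problems, with approximation ratios that do not depend on the noise.

The guarantees are theoretical: the constants are large, and we have not tested the algorithms. The approximation results do not cover randomly moving targets or costs that depend on the hidden state. Future work includes these settings, a multiplicative guarantee when errors carry a penalty instead of a constraint, and the use of Corollary 1 as a pruning test in tree search.

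## A Proof of Theorem 3

We begin with two lemmas that apply to any progress function.

**Lemma 4.** Let $x\ge1$ be a power of two, and let $\pi$ be a policy whose cost never exceeds $x$. Assign to each transcript $\omega$ a plan $F^+(\omega)$ of cost at most $x$. If
$$\mathbb E_{s\sim b_t}\,\mathbb E_s\,u_t(s,F^+(\omega))\ge3\cdot10^{-7},$$
then $B_t\le x$.

*Proof.* Let $f^*=\max_{c(F)\le x}f_t(F)$. It bounds both terms of $f_t$ on plans of cost at most $x$. By Theorem 1, $3\cdot10^{-7}\le f^*+26\sqrt{f^*}$, so $f^*\ge\kappa_0$. The test in step 2 therefore succeeds at budget $x$. ∎

**Lemma 5.** Suppose that a number $T$ and a random variable $B^*\ge1$ satisfy the following at every round.

1. Given the history, the expected number of remaining rounds, including the current one, is at most $T$.
2. If $B_t>x$ for a power of two $x\ge1$, then $\mathbb P(B^*>x\mid\text{history})\ge1/2$.

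Then the expected cost of Algorithm 1 is at most $5\sigma T\,\mathbb EB^*$.

*Proof.* Let $E_i$ be the event that some round has $B_t>2^i$. Conditioning at the first such round gives $\mathbb P(E_i)\le2\,\mathbb P(B^*>2^i)$. The expected number of such rounds is at most $T\,\mathbb P(E_i)$. Since $B_t=1+\sum_{i\ge0}2^i\mathbf 1\{B_t>2^i\}$,
$$\mathbb E\sum_tB_t\le T+2T\sum_{i\ge0}2^i\,\mathbb P(B^*>2^i)\le T(1+4\,\mathbb EB^*).$$
Round $t$ costs at most $\sigma B_t$, which proves the claim. ∎

### Completing the Proof of Theorem 3

Fix a benchmark policy $\pi$, and let $C(s)$ be its expected cost in state $s$. We have $1\le C(s)<\infty$, since $b_0$ has full support. Set $B^*=2C(s)$ for the true state $s$.

Suppose that $b_t\{s:2C(s)\le x\}\ge1/2$. Consider a fresh run of $\pi$, cut off at $x$, and let $F$ be its multiset of probes. If $2C(s)\le x$, Markov's inequality shows that this run reaches the goal with probability at least $1/2$ under $s$.

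Let $A=\sum_{e\in F}g_e(s)$. The probability of reaching the goal at a probe where the running sum is still at most 1 is at most $\mathbb E_s\min(1,A)$. The probability that $A>1$ obeys the same bound. Since $u_t(s,F)\ge1-e^{-A}\ge\min(1,A)/2$,
$$\tfrac12\le2\,\mathbb E_s\min(1,A)\le4\,\mathbb E_s\,u_t(s,F).$$
The average progress under $b_t$ is thus at least $1/16$. Lemma 4, with $F^+=F$, gives $B_t\le x$. This shows that step 2 terminates, and it establishes condition 2 of Lemma 5.

For condition 1, regard the final plan as executed in full. Consider the potential $H(b_t)+\mathbf 1\{\text{goal not yet reached}\}$, which lies in $[0,1+\ln n]$. By Lemma 1, each round decreases it in conditional expectation by at least $f_t(F_t)\ge\kappa_0/\alpha$. We may therefore take $T=\alpha(1+\ln n)/\kappa_0$. Apply Lemma 5 and take the infimum over $\pi$. ∎

## B Proof of Theorem 4

### Correctness

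Under state $s'$, the ratio $\Lambda_t(s)/\Lambda_t(s')$ is a nonnegative supermartingale starting at 1. For $\delta>0$, Ville's maximal inequality shows that it reaches $n/\delta$ with probability at most $\delta/n$. A union bound over $s$ shows that (1) reports a wrong label with probability at most $\delta$. For $\delta=0$, it almost surely never does, since $\Lambda_t(s')>0$. Halting follows from the bound on rounds below.

### The Progress Function

Let $\beta=1/(2\ln(1/\delta))\le1/2$. If $\delta=0$, set $\beta=0$ and read $z^0$ as $\mathbf 1\{z>0\}$. For $0\le\theta\le1$, define
$$\chi_e(s,s';\theta)=\mathbb E_{o\sim Z_e(\cdot\mid s)}\Big[\Big(\frac{Z_e(o\mid s')}{Z_e(o\mid s)}\Big)^{\theta}\Big]\in[0,1].$$

Group the rounds into *epochs* of length $T_0=\lceil4\alpha(4\ln n+3)/\kappa_0\rceil$. At the start of an epoch, for each $s$ with $b_t(s)>0$, let $J(s)$ be the least integer $j\ge1$ such that
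$$\Lambda_t(s')\le n\,\mathrm e^{j}\Lambda_t(s)\quad\text{for all }s'.$$
This number measures the evidence already accumulated against $s$. Hold $J(s)$ and $\beta_s=\beta/J(s)$ fixed throughout the epoch.

For $s$ with $b_t(s)>0$ and $s'$ with $y(s')\ne y(s)$, put
$$\psi_t(s,s')=\Big(\frac{\Lambda_t(s')}{\Lambda_t(s)}\Big)^{\beta_s},\qquad \Psi_t(s)=\sum_{s':\,y(s')\ne y(s)}\psi_t(s,s').$$
Suppose that $\Psi_t(s)\le1/(\mathrm en)$. For $\delta>0$, each likelihood ratio in the sum is then at most $(\mathrm en)^{-1/\beta}\le\delta/n$. For $\delta=0$, each is zero. In both cases (1) holds. Hence $\mathrm en\Psi_t(s)>1$ at every executed round, and we may define
$$u_t(s,F)=\sum_{s':\,y(s')\ne y(s)}\frac{\psi_t(s,s')}{\Psi_t(s)}\Big(1-\prod_{e\in F}\chi_e(s,s';\beta_s)\Big).\tag{2}$$

### Bounding the Number of Rounds

Fix an epoch, and use its exponents also to evaluate $\Psi$ after its last round. By conditional independence,
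$$\mathbb E_s[\Psi_{t+1}(s)\mid\text{history}]=\big(1-u_t(s,F_t)\big)\Psi_t(s).$$
Consider the nonnegative potential
$$\Phi_t=H(b_t)+\sum_sb_t(s)\ln\big(1+\mathrm en\Psi_t(s)\big).$$
For $z\ge1$ and $u\in[0,1]$, we have $\ln(1+z(1-u))\le\ln(1+z)-u/2$. Bayes' rule, Jensen's inequality and Lemma 1 therefore show that each round decreases $\Phi$ in conditional expectation by at least
$$G_{b_t}(F_t)+\tfrac12\sum_sb_t(s)\,u_t(s,F_t)\ge\frac{\kappa_0}{2\alpha}.$$

At the start of the epoch, the choice of $J(s)$ gives $\psi_t(s,s')\le\mathrm en$. Hence
$$\Phi_t\le\ln n+\ln(1+\mathrm e^2n^3)\le4\ln n+3.$$
The expected number of rounds executed in the epoch is thus at most $T_0/2$. The algorithm survives the epoch with conditional probability at most $1/2$, so condition 1 of Lemma 5 holds with $T=3T_0$.

### Bounding the Budgets

Fix a $\delta$-correct policy $\pi$ with finite expected cost $C(s)$ in each state $s$. Its reports under differently labeled states differ by at least $1/2$ in total variation. It must therefore make a first probe with probability at least $1/2$, so $C(s)\ge1/2$. Put $a=10^{-5}$.

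**Lemma 6.** Let $y(s)\ne y(s')$. With probability at least $1/16$ under $s$, the policy $\pi$ halts with a multiset $F$ satisfying
$$c(F)\le8C(s),\qquad\prod_{e\in F}\chi_e(s,s';\beta)\le\mathrm e^{-a}.$$

*Proof.* Cut off $\pi$ at $8C(s)$. Let $E$ be the event that it halts on its own and reports $y(s)$. Then $\mathbb P_s(E)\ge3/4-1/8=5/8$ and $\mathbb P_{s'}(E)\le\delta$.

Let $L$ be the likelihood ratio of $s'$ to $s$ on the transcript. Since $\mathbb E_s[L\mathbf 1_E]\le\delta$, we have $\mathbb P_s(E,\,L>2\delta)\le1/2$. Also $2\delta\le\sqrt\delta$, so $L\le2\delta$ implies $L^\beta\le\mathrm e^{-1/4}$. Hence
$$\mathbb P_s\big(E,\ L^\beta\le\mathrm e^{-1/4}\big)\ge\tfrac18.$$

Let $Y_k$ be the likelihood ratio of the $k$th outcome, raised to the power $\beta$. Since $2\beta\le1$, these variables satisfy the hypothesis of Lemma 2, with $a_k=1-\chi_{e_k}(s,s';\beta)$. Let $A=\sum_ka_k$. Replace $Y_k$ by 1 whenever $a_1+\dots+a_k>a$, and apply Lemma 2 to the modified sequence. This gives
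$$\mathbb P_s\big(L^\beta\le\mathrm e^{-1/4},\ A\le a\big)\le\frac{4\sqrt a}{1-\mathrm e^{-1/4}}<\frac1{16}.$$
Thus, with probability at least $1/16$, the event $E$ occurs and $A>a$. The product in the statement is at most $\mathrm e^{-A}$. ∎

Now fix a round $t$ and a power of two $x$ with
$$b_t\{s:8J(s)C(s)\le x\}\ge\tfrac12.\tag{3}$$
Consider a fresh run of $\pi$, cut off at $x$, with multiset $F$. Let $F^+$ consist of $\lfloor x/c(F)\rfloor$ copies of $F$, or be empty if $F$ is empty. By subadditivity, $c(F^+)\le x$.

Take $s$ in the set in (3) and $s'$ with a different label. On the event of Lemma 6, $F^+$ contains at least $J(s)$ copies of $F$. Jensen's inequality gives $\chi_e(s,s';\beta_s)^{J(s)}\le\chi_e(s,s';\beta)$. On that event, therefore,
$$\prod_{e\in F^+}\chi_e(s,s';\beta_s)\le\mathrm e^{-a}.$$
Averaging over $s'$ with the weights in (2), and then over $s\sim b_t$, gives
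$$\mathbb E_{s\sim b_t}\,\mathbb E_s\,u_t(s,F^+)\ge\frac{1-\mathrm e^{-a}}{32}>3\cdot10^{-7}.$$
By Lemma 4, (3) implies $B_t\le x$. Since (3) holds for all large $x$, step 2 always terminates.

### Completing the Proof of Theorem 4

For the true state $s$, let $J^*$ be the supremum of $J(s)$ over all epochs, and set $B^*=8J^*C(s)\ge1$. If $B_t>x$, then (3) fails, so $\mathbb P(B^*>x\mid\text{history})\ge1/2$. This is condition 2 of Lemma 5.

For each integer $j\ge1$, Ville's inequality and a union bound over $s'$ give $\mathbb P_s(J^*>j)\le\mathrm e^{-j}$. Hence $\mathbb E_sJ^*<2$, and
$$\mathbb EB^*\le16\sum_sb_0(s)C(s).$$
By Lemma 5, the expected cost of Algorithm 1 is at most $240\,\sigma T_0\sum_sb_0(s)C(s)$. Since $T_0=O(\alpha\log n)$, taking the infimum over $\pi$ proves the theorem. ∎
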